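# A Sharp Correlation Threshold for Statistical-Query Learning of Read-Once DNF over Unbiased Maximum-Entropy Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour and Schain showed that read-once DNF is efficiently learnable over a pairwise maximum-entropy distribution whose parameters are bounded. We ask how far this extends when the restriction is placed on the constraints instead. For $n$ unbiased attributes, with $n$ large and the parameters given to the learner, there is a sharp threshold at pairwise correlation $1/n$. We construct a maximum-entropy distribution with all correlations at most $(1+n^{-1/2})/n$ in absolute value over which monotone read-once DNF has statistical query complexity $n^{\Omega(\log n)}$. An efficient PAC algorithm for all such distributions would learn general DNF over the uniform distribution. If the bound is lowered to $(1-n^{-1/40})/n$, read-once DNF is learnable with statistical queries, to any error $\epsilon\ge 2^{-\sqrt n}$, in time polynomial in $n/\epsilon$.

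**Keywords:** PAC-learning, maximum entropy, statistical queries, lower bounds

## 1. Introduction

In the PAC model (Valiant, 1984) the difficulty of a concept class can depend drastically on the distribution of the examples. Read-once DNF is efficiently learnable over the uniform distribution, while over arbitrary distributions it is as hard as general DNF (Kearns, Li, & Valiant, 1994). The hardness proof replaces a repeated variable by many identical copies, so it relies on perfectly correlated attributes.

Mansour and Schain (2001) proposed a natural family between these extremes. One prescribes the expectations of attributes and of pairs of attributes, and takes the distribution of largest entropy that meets these constraints, called the MEM distribution. They gave an efficient statistical query algorithm for read-once DNF over MEM distributions that are *α-bounded* for a constant α.

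Being α-bounded is a condition on the Lagrange multipliers of the entropy maximization, and it cannot be read directly from the constraints. Their introduction describes the restriction informally, as the expectations being bounded away from 0 and 1. They leave open how α relates to the properties of the distribution. One may therefore hope that the learnability result holds whenever the constraints themselves are mild.

We show that it fails even for extremely mild constraints. Let every attribute have expectation exactly $1/2$, and let every pair have correlation at most ρ in absolute value. For $\rho=0$ the MEM distribution is uniform. For $\rho=(1+n^{-1/2})/n$ and large $n$, we construct a MEM distribution of full support over which monotone read-once DNF requires $n^{\Omega(\log n)}$ statistical queries or accuracy $n^{-\Omega(\log n)}$. This holds even when the learner knows the distribution.

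The obstacle is not special to statistical queries. An efficient PAC algorithm for this value of ρ would learn *every* polynomial-size DNF from uniform random examples. For that long-standing problem the standard algorithm takes quasi-polynomial time (Verbeurgt, 1990).

The value $1/n$ is best possible, including its leading constant. For $\rho=(1-\eta)/n$, with $\eta\ge n^{-1/40}$ and $n$ large, we prove that the constraints are always consistent and their MEM distribution is $(2/\eta)$-bounded. For $\eta\le1/2$ this bound on α is tight up to a constant factor. Thus the algorithm of Mansour and Schain is efficient for every fixed $\eta>0$. A variant of it runs in one fixed polynomial time throughout this range of η, provided that $\epsilon\ge 2^{-\sqrt n}$.

The difficulty in the lower bound is that the threshold leaves room for very little structure. The usual way to put a computation into a pairwise model is to enforce many local conditions by quadratic penalties (Bogdanov, Mossel, & Vadhan, 2008; Risteski & Vuong, 2026). However, each independent linear equation enforced in this way gives the off-diagonal part of the correlation matrix an eigenvalue close to $-1$. When $\rho=(1+o(1))/n$, the squares of these eigenvalues sum to at most $1+o(1)$, so only one equation is available.

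We therefore express the hard instance by congruences with coprime moduli and merge them into a single subset-sum equation. The congruences replace copies of a variable by one-sided certificates, which a conjunction can read but which are almost invisible to pairs of attributes.

Recent learning algorithms for Markov random fields make assumptions on the interactions, the external fields or the sampling properties of the model (Chandrasekaran & Klivans, 2025; Chandrasekaran et al., 2026; Feng et al., 2026). Risteski and Vuong (2026) prove a threshold in terms of the interactions for a different task, learning to sample. The hardness results for DNF of Daniely and Vardi (2021) and Vardi (2026) pass to read-once formulas by the copying argument above, which destroys any correlation bound. Testing the consistency of constraints and computing parameters from them are also hard in general (Koller & Megiddo, 1993; Bresler, Gamarnik, & Shah, 2014; Montanari, 2015), but our learner is given the parameters. We know of no earlier lower bound for learning over MEM distributions in terms of the size of the prescribed correlations.

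Several ingredients are borrowed. Merging equations into one knapsack equation is classical (Karp, 1972), as is viewing its square as an Ising energy (Mertens, 1998). The certificates are a form of secret sharing with reconstruction by a conjunction (Naor & Shamir, 1994; Bogdanov et al., 2016). Adding attributes so that the target reads fewer of them is also a step in Vardi (2026). The final counting argument for statistical queries is that of Blum et al. (1994). Below the threshold we analyze the mean-field inversion formula (Kappen & Rodríguez, 1998; see also Sessak & Monasson, 2009). Koralov (2005) proved an earlier rigorous inversion theorem, for dilute lattice gases.

Sections 2 and 3 contain definitions and basic facts. Section 4 constructs the hard distribution and proves both lower bounds. Section 5 treats correlations below the threshold.

## 2. Model and notation

### 2.1. Attributes and formulas

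An example is a vector $\mathbf x\in\{0,1\}^n$. We usually work with the *spins* $\sigma_i=2x_i-1$. The uniform distribution is denoted by $U$, and $\log$ has base 2.

A DNF is a disjunction of terms, each a nonempty conjunction of literals. It is *read-once* if no variable occurs twice, and *monotone* if no variable is negated. For a literal $\ell$, we write $g_{\ell\leftarrow1}$ and $g_{\ell\leftarrow0}$ for $g$ with $\ell$ forced to be true and false, respectively.

### 2.2. Learning models

The error of a hypothesis $\hat g$ for a target $g$ over a distribution $D$ is $\Pr_D(\hat g\ne g)$. A PAC algorithm receives independent labeled examples and must reach error at most ε with probability at least $1-\delta$. It is *efficient* if its time is polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$, the size of the target, and the length of any description of $D$ that it receives. Any hypothesis that can be evaluated in polynomial time is allowed.

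A statistical query algorithm (Kearns, 1993) instead submits functions $\psi(\mathbf x,y)\in[0,1]$. For each one it receives $E_D[\psi(\mathbf x,g(\mathbf x))]$ up to an additive error μ, the *accuracy*. Queries with any other constant range are obtained by rescaling.

## 3. Weak maximum-entropy distributions

### 3.1. Constraints and parameters

Let $R$ be a symmetric matrix with zero diagonal. We consider the constraints

$$E[x_i]=\tfrac12,\qquad E[x_ix_j]=\tfrac14(1+R_{ij})\quad(i\ne j).$$

Equivalently, $E[\sigma_i]=0$ and $E[\sigma_i\sigma_j]=R_{ij}$. The constraints are *ρ-weak* if $|R_{ij}|\le\rho$ for all $i,j$. If they are consistent, their maximum-entropy solution is a *ρ-weak MEM distribution*.

Mansour and Schain write a MEM distribution of full support as $D(\mathbf x)\propto e^{-\mathbf x^tM\mathbf x-\mathbf w^t\mathbf x}$ with $M$ symmetric. They call it *α-bounded* if $|M_i\mathbf x|\le\alpha$ and $|w_i|\le\alpha$ for every row $i$ and every $\mathbf x$.

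### 3.2. Basic properties

For a symmetric matrix $J$ with zero diagonal, define

$$D_J(\sigma)\propto e^{\sigma^tJ\sigma/2},\qquad h_i(\sigma)=\sum_jJ_{ij}\sigma_j,\qquad W(J)=\max_i\sum_j|J_{ij}|.$$

**Lemma 1.**
1. *Under $D_J$ every spin has mean zero, and $D_J$ is the unique MEM distribution for its own first and second moments.*
2. *$D_J$ is $2W(J)$-bounded, and it is not α-bounded for any $\alpha<W(J)$.*
3. *Flipping $\sigma_i$ multiplies $D_J(\sigma)$ by $e^{-2\sigma_ih_i}$. The expectation of $\sigma_i$ given the other spins is $\tanh h_i$.*

**Proof:** The means vanish because $D_J(\sigma)=D_J(-\sigma)$. If $D'$ has the same first and second moments, then $E_{D'}[\log D_J]=E_{D_J}[\log D_J]$. The entropy of $D_J$ therefore exceeds that of $D'$ by the relative entropy of $D'$ with respect to $D_J$, which is positive unless $D'=D_J$.

Substituting $\sigma=2\mathbf x-\mathbf 1$ gives the parameters $M=-2J$ and $\mathbf w=2J\mathbf 1$, which are $2W(J)$-bounded. The off-diagonal entries of $M$ are determined by the distribution. Taking $\mathbf x$ to be the indicator of the positive or of the negative off-diagonal entries of row $i$ gives $|M_i\mathbf x|\ge\sum_j|J_{ij}|$.

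The third part follows directly from the definition of $D_J$. □

## 4. Hardness above the threshold

Throughout this section $b$ is a fixed odd positive integer, and $n$ is sufficiently large in terms of $b$. The statistical query bound needs only $b=1$. Larger values are used in Section 4.4.

### 4.1. Certificates

We start with $d$ *source* spins $\xi\in\{\pm1\}^d$. A *block* β is a list of $b$ literals of ξ, with repetitions allowed. It is true if all its literals are true. Let $\varphi_\beta(\xi)$ be the number of true literals in β minus the number of false ones. This is a homogeneous linear form in ξ with integer coefficients. Its value is odd, lies in $[-b,b]$, and equals $b$ exactly when β is true.

Let $p$ satisfy $8b\le2^p<16b$. For an integer $k>p$, put $q=2^k-1$ and $\Delta=2^{k-p}$. A *gadget* of length $k$ for β consists of $3k$ new attributes, the binary digits of three numbers $y_1,y_2,y_3\in\{0,\dots,q\}$, together with the congruence

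$$y_1+y_2+y_3\equiv2\Delta\,\varphi_\beta(\xi)\pmod q.\tag{1}$$

The *certificate* of the gadget is the event

$$\lfloor y_1/\Delta\rfloor=2b-1,\qquad\lfloor y_2/\Delta\rfloor=\lfloor y_3/\Delta\rfloor=0.$$

It fixes the top $p$ digits of each number, so it is a conjunction of $3p$ literals.

**Lemma 2.** *For every ξ, congruence (1) has exactly $q^2+3q+3$ solutions. A uniformly random solution has the following properties.*
1. *Each spin of the gadget, and each product of two distinct spins of the gadget, has expectation at most $1/q$ in absolute value.*
2. *If β is false, the certificate never holds. If β is true, it holds with probability at least $(32b)^{-2}$.*

**Proof:** Let $r=2\Delta\varphi_\beta(\xi)$. Since $0<|r|\le2b\Delta<q$, we have $r\not\equiv0$. The residue 0 has two representatives in $\{0,\dots,q\}$, and every other residue has one. Hence a pair $(y_1,y_2)$ has two completions if $y_1+y_2\equiv r$, and one otherwise. There are $q+2$ pairs of the first kind, so the number of solutions is $(q+1)^2+q+2=q^2+3q+3$.

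Any two spins belong to at most two of the numbers, by symmetry to $y_1$ and $y_2$. A nonempty product of their spins sums to zero over all pairs $(y_1,y_2)$. Its expectation is therefore at most $(q+2)/(q^2+3q+3)\le1/q$ in absolute value.

If the certificate holds, then

$$(2b-1)\Delta\le y_1+y_2+y_3\le(2b+2)\Delta-3<q.$$

Suppose that β is false. If $\varphi_\beta>0$, the least nonnegative residue of $r$ is at most $(2b-4)\Delta$. If $\varphi_\beta<0$, it is at least $q-2b\Delta\ge6b\Delta-1$. Both lie outside the displayed interval.

Suppose that β is true, so that $r=2b\Delta$. The solutions satisfying the certificate correspond to triples in $\{0,\dots,\Delta-1\}$ with sum Δ. There are $\binom{\Delta+2}2-3\ge\Delta^2/2$ of these, out of at most $2(q+1)^2=2\cdot4^p\Delta^2$ solutions. The ratio is at least $4^{-p-1}\ge(32b)^{-2}$. □

We now fix the sizes:

$$d=\lfloor n^{1/(50b)}\rfloor,\qquad K=d^b,\qquad v=\left\lfloor\frac{\log K}{2\log(32b)}\right\rfloor.$$

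For each of the $(2d)^b$ blocks we create $dvK^2$ gadgets. The total number of gadgets is $G=2^bdvK^3\le K^5$. Their lengths $k_1,\dots,k_G$ are the first $G$ primes larger than $d$. Since $\gcd(2^k-1,2^{k'}-1)=2^{\gcd(k,k')}-1$, the moduli $q_t=2^{k_t}-1$ are pairwise coprime. Also $q_t\ge2^d\ge n^2$.

Let $m$ count the source and gadget attributes. If necessary we include one spare attribute, occurring in no congruence, so that $N=n-m$ is even. Chebyshev's bound on primes gives $k_t=O(G\log G)$, and so

$$m=O(G^2\log G)\le K^{11}\le n^{1/4}.$$

For the rest of Section 4, σ denotes these $m$ spins, including ξ. Let $S$ be the set of σ that satisfy all the congruences, and let $P$ be uniform on $S$. By the count in Lemma 2, ξ is uniform under $P$. Given ξ, the gadgets and the spare attribute are independent. The first part of the lemma therefore gives

$$|E_P[\sigma_i\sigma_j]|\le n^{-2}\qquad(i\ne j).\tag{2}$$

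### 4.2. The hard distribution

The distribution $P$ has tiny correlations, but it is not a MEM distribution. To obtain one, we first describe $S$ by a single linear form. Let $Q=\prod_tq_t\le2^m$.

**Lemma 3.** *One can compute in polynomial time a vector $\mathbf a\in[-1,1]^m$, whose entries are integer multiples of $2/Q$, such that $\sigma\in S$ if and only if $\mathbf a^t\sigma$ is an even integer.*

**Proof:** If a number $y$ has spins $s_0,\dots,s_{k-1}$, then $\sum_j2^js_j=2y-q\equiv2y\pmod q$. As $q$ is odd, multiplying (1) by 2 gives an equivalent congruence. Thus the condition of gadget $t$ can be written as $\langle\mathbf r_t,\sigma\rangle\equiv0\pmod{q_t}$, with an integer vector $\mathbf r_t$ and no constant term.

For integers $z_t$, the sum $\sum_tz_t/q_t$ is an integer if and only if $q_t$ divides $z_t$ for every $t$. To see this, multiply by $Q$ and reduce modulo each $q_t$. Hence the vector $2\sum_t\mathbf r_t/q_t$ characterizes $S$ as required. Reduce each of its entries modulo 2 into $[-1,1]$. This changes its inner product with σ by an even integer. □

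Denote the remaining $N$ spins by τ, and put

$$u(\sigma)=\mathbf a^t\sigma,\qquad L(\sigma,\tau)=u(\sigma)+\sum_{j=1}^N\tau_j.$$

The hard distribution $D=D_{n,b}$ is

$$D(\sigma,\tau)\propto\exp\left(\frac{u(\sigma)^2}{2(N+1)}-nQ^2L(\sigma,\tau)^2\right).\tag{3}$$

The second term enforces the equation $L=0$. The first compensates for the fact that the number of solutions τ depends on σ.

The exponent is a homogeneous quadratic form in the spins, and its diagonal contributes only a constant. So $D$ has the form $D_J$. Its parameters are rational, can be computed in polynomial time, and have total length at most $n^4$. Their magnitude, however, is exponential in a power of $n$. We do not know whether that is necessary so close to the threshold.

Let $D^\circ$ be $D$ conditioned on $L=0$.

**Lemma 4.** *We have $\Pr_D(L\ne0)\le4^{-n}$. Under $D^\circ$, the probability of σ is proportional to $P(\sigma)\omega(\sigma)$, where for $\sigma\in S$*

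$$\omega(\sigma)=e^{u^2/(2(N+1))}\binom N{(N-u)/2}\Big/\binom N{N/2}\in[1-n^{-2},\,1].$$

*Given σ, the vector τ is uniform subject to $\sum_j\tau_j=-u(\sigma)$.*

**Proof:** The sum $\sum_j\tau_j$ ranges over the even integers in $[-N,N]$, and $u^2\le m^2\le N$. By Lemma 3, the equation $L=0$ has a solution τ exactly when $\sigma\in S$. It then has $\binom N{(N-u)/2}$ solutions, all of equal weight in (3). This gives the description of $D^\circ$.

Points with $L=0$ exist and have weight at least 1. Since $L$ is a multiple of $2/Q$, every other point has weight at most $e^{1-4n}$. Thus $\Pr_D(L\ne0)\le2^ne^{1-4n}\le4^{-n}$.

To bound ω, put $t_j=(2j-1)/(N+1)$ for $1\le j\le|u|/2$. The ratio of binomial coefficients is $\prod_j(1-t_j)/(1+t_j)$, and $\sum_j2t_j=u^2/(2(N+1))$. For $0\le t\le1/2$,

$$0\le\ln\frac{1+t}{1-t}-2t\le t^3.$$

Therefore $0\ge\ln\omega\ge-(m/2)(m/N)^3\ge-n^{-2}$. □

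In particular, the probability of each $\sigma\in S$ under $D^\circ$ is within a factor $1\pm2n^{-2}$ of $P(\sigma)$.

**Lemma 5.** *$D$ is a ρ-weak MEM distribution for $\rho=(1+n^{-1/2})/n$.*

**Proof:** By Lemma 1 it suffices to bound the correlations. We first work under $D^\circ$, where there are three kinds of pairs. By (2) and Lemma 4, $|E[\sigma_i\sigma_j]|\le3n^{-2}$ for $i\ne j$. Next, $E[\tau_j\mid\sigma]=-u/N$ and $|a_i|\le1$, so

$$|E[\sigma_i\tau_j]|=\frac{|E[\sigma_iu]|}N\le\frac{1+3mn^{-2}}N\le\frac1{N-1}.$$

Finally, squaring $\sum_j\tau_j=-u$ and using the symmetry of the $\tau_j$ gives, for $i\ne j$,

$$E[\tau_i\tau_j]=\frac{E[u^2]-N}{N(N-1)}\in\left[-\frac1{N-1},\,0\right].$$

Passing to $D$ changes each expectation by at most $2\cdot4^{-n}$. The lemma follows from $N\ge n-n^{1/4}$. □

We now show that, over $D$, a read-once formula can imitate a formula that reads its variables many times.

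**Lemma 6.** *Let $f(\xi)$ be a DNF with at most $d$ terms, each of at most $bv$ literals. There is a read-once DNF $g_f$ that differs from $f(\xi)$ with probability at most $3e^{-K}$, under both $D$ and $D^\circ$.*

**Proof:** Write each term of $f$ as a conjunction of exactly $v$ blocks, repeating literals if needed. Make $K^2$ copies of each term. In each copy, replace every block by the certificate of a gadget for that block that has not yet been used. At most $dvK^2$ gadgets are needed for any block, so there are enough. The resulting DNF $g_f$ is read-once.

Fix ξ and draw σ from $P$ given ξ. If $f(\xi)=0$, every term contains a false block, and $g_f=0$ by Lemma 2. If some term of $f$ is true, each of its copies is true independently with probability at least $(32b)^{-2v}\ge1/K$. Then $g_f=0$ with probability at most $(1-1/K)^{K^2}\le e^{-K}$. By Lemma 4, the probability of disagreement under $D^\circ$ or $D$ is at most $2e^{-K}+4^{-n}\le3e^{-K}$. □

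The sign with which an attribute occurs in its certificate does not depend on $f$. Complement, once and for all, the attributes that occur negated. This preserves the form $D_J$ and the absolute values of the correlations. We may therefore take every $g_f$ to be monotone.

### 4.3. A lower bound for statistical queries

**Theorem 7.** *There is a constant $c>0$ such that, for all large $n$, the $(1+n^{-1/2})/n$-weak MEM distribution $D=D_{n,1}$ has the following property. Consider any algorithm, possibly randomized and depending on $D$, that makes at most $n^{c\log n}$ statistical queries of accuracy $\mu=n^{-c\log n}$. There are a monotone read-once DNF and a valid oracle for which, with probability $1-o(1)$, the hypothesis of the algorithm has error greater than $1/2-\mu$.*

**Proof:** Here $K=d$ and $v=\lfloor(\log d)/10\rfloor$. Let $F=\binom dv$, which is $n^{\Omega(\log n)}$, and choose $c$ so that $n^{c\log n}\le F^{1/4}$. We write labels as $\pm1$.

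For each set $I$ of $v$ source spins, the parity $\chi_I(\xi)=\prod_{i\in I}\xi_i$ is a DNF with $2^{v-1}\le d$ terms of $v$ literals. Let $g_I$ be the monotone read-once DNF given by Lemma 6. It differs from $\chi_I$ with probability at most $3e^{-d}\le\mu/4$.

Let ψ be any function of the $n$ attributes with values in $[-1,1]$. Then $E_D[\psi\chi_I]$ is the Fourier coefficient at $I$ of the function

$$\xi\mapsto2^d\Pr\nolimits_D(\xi)\,E_D[\psi\mid\xi].$$

By Lemma 4 this function is at most 2 in absolute value. Parseval's identity gives $\sum_IE_D[\psi\chi_I]^2\le4$. So for all but $16/\mu^2$ sets $I$ we have $|E_D[\psi\chi_I]|<\mu/2$, and hence

$$|E_D[\psi g_I]|<\mu.\tag{4}$$

Every query has the form $\psi_0(\mathbf x)+y\psi_1(\mathbf x)$ with $|\psi_1|\le1$. Let the oracle answer $E_D[\psi_0]$ whenever this is valid, and the true expectation otherwise.

Fix the coins of the algorithm, and consider the run in which every answer is $E_D[\psi_0]$. This run does not depend on $I$. Apply (4) to each $\psi_1$ in the run and to the final hypothesis. At most $16(F^{1/4}+1)/\mu^2\le32F^{3/4}$ sets $I$ are exceptional for any of these functions. For every other $I$ this is the actual run, and its hypothesis has error greater than $(1-\mu)/2$.

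Averaging over the coins, some $I$ makes the algorithm fail with probability at least $1-32F^{-1/4}$. □

### 4.4. A reduction from general DNF

To learn a general DNF through Lemma 6 we must discard its long terms. This changes some labels, and the assumed learner must be unlikely to see any changed label. Large blocks make this possible, because the permitted term length $bv$ becomes an arbitrarily large multiple of $\log n$ as $b$ grows.

**Theorem 8.** *Suppose that some algorithm, given the parameters of any $(1+n^{-1/2})/n$-weak MEM distribution with full support and rational parameters, efficiently PAC-learns monotone read-once DNF over it. Then general DNF is efficiently PAC-learnable over the uniform distribution from random examples.*

**Proof:** Choose $C\ge1$ so that the assumed learner runs in time $n^C$ when its error parameter is at least $1/n$, its confidence parameter is $1/100$, and the parameters of the distribution have length at most $n^4$. Fix an odd $b$ with $b/(100\log(32b))\ge C+3$.

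Let $f$ be the unknown DNF, let ε be the required error, and put $\epsilon'=\epsilon/100$. Let $d$ be the largest of the number of variables, the given bound on the number of terms, $\lceil1/\epsilon'\rceil$, and a sufficiently large constant. Pad $f$ to $d$ variables, and take $n=d^{50b}$ and $D=D_{n,b}$. Then

$$bv\ge\frac{b\log n}{100\log(32b)}-b\ge(C+2)\log n.$$

Let $f'$ consist of the terms of $f$ with at most $bv$ distinct literals, and let $g=g_{f'}$. We have $\Pr_U(f\ne f')\le d2^{-bv}\le n^{-C-1}$. Lemmas 4 and 6 give

$$\Pr\nolimits_{D^\circ}(g\ne f(\xi))\le2n^{-C-1}+3e^{-K}\le3n^{-C-1}.\tag{5}$$

Given a uniform example $(\xi,f(\xi))$, draw σ from $P$ conditioned on ξ. Then draw τ uniformly subject to $L=0$. Call the resulting point $X(\xi,r)$, where $r$ denotes the coins used. Keep the point with probability $\omega(\sigma)$, and label it $f(\xi)$. By Lemma 4 the kept points have distribution $D^\circ$. These steps can be implemented in polynomial time with statistical error at most $2^{-n}$.

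By (5) and Lemma 4, a sequence of $n^C$ such examples is within statistical distance $O(1/n)$ of a sequence of true examples of $g$ over $D$. Run the learner on them with error parameter $\epsilon'$. With probability at least $0.98$ it returns $\hat g$ with $\Pr_D(\hat g\ne g)\le\epsilon'$.

Without the rejection step, $X(\xi,r)$ takes each value with at most twice its probability under $D^\circ$. Hence

$$\Pr\nolimits_{\xi,r}\big(\hat g(X(\xi,r))\ne f(\xi)\big)\le2(\epsilon'+4^{-n}+3n^{-C-1})+2^{-n}\le3\epsilon'.$$

Choose $r$ at random and output the function $\xi\mapsto\hat g(X(\xi,r))$. By Markov's inequality its error exceeds ε with probability at most $0.03$. The total time is polynomial in $d$, since $b$ is a constant. Repeating the procedure and testing the hypotheses gives any desired confidence. □

## 5. Learning below the threshold

We now show that the correlation bound in Theorem 7 cannot be lowered to $(1-n^{-1/40})/n$. In this section σ again denotes all $n$ spins, $n$ exceeds an absolute constant, and all implied constants are absolute.

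We use three standard facts about $\mathbf z^t\sigma$, for a unit vector $\mathbf z$ and uniform σ:

- Its moments of any fixed order are bounded (Khintchine).
- It exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$ (Hoeffding).
- Its distribution function is within $O(\max_i|z_i|)$ of the standard normal one (Berry–Esseen).

### 5.1. Mean-field parameters

Let $\frac12n^{-1/40}\le\eta<1$ and $\Lambda=1/\eta$. Let $R$ be symmetric, with zero diagonal and $|R_{ij}|\le(1-\eta)/n$. Define

$$A=I-(I+R)^{-1}=R-R^2+R^3-\cdots,$$

and let $J(R)$ be $A$ with its diagonal set to zero. By induction, the entries of $R^k$ are at most $(1-\eta)^k/n$ in absolute value. So the series converges, and

$$|A_{ij}|\le(\Lambda-1)/n\quad\text{for all }i,j.\tag{6}$$

We will show that $D_{J(R)}$ nearly satisfies the constraints $R$. The first step is a bound on exponential moments. Below, $\|\cdot\|_F$ is the Frobenius norm.

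**Lemma 9.** *There is a constant $C_0\ge1$ with the following property. Let $B$ be symmetric with zero diagonal, with $\|B\|_F\le4$ and largest eigenvalue at most $0.51$. Then $E_U[e^{\theta\sigma^tB\sigma/2}]\le C_0$ for $\theta=6/5$ and for $\theta=-1/8$.*

**Proof:** Let ζ be a standard Gaussian vector and let σ be its vector of signs. For $i\ne j$ we have $E[\zeta_i\zeta_j\mid\sigma]=(2/\pi)\sigma_i\sigma_j$. Let $\lambda_i$ be the eigenvalues of $B$, and put $t_i=\theta\pi\lambda_i/2$. For both values of θ, $t_i\le0.97$. Jensen's inequality gives

$$E_U[e^{\theta\sigma^tB\sigma/2}]\le E[e^{\theta\pi\zeta^tB\zeta/4}]=\prod_i(1-t_i)^{-1/2}.$$

For $t\le0.97$ we have $-\ln(1-t)\le t+O(t^2)$. Since $\sum_it_i=0$ and $\sum_it_i^2\le64$, the product is bounded. □

**Lemma 10.** *For $J=J(R)$ and every real function φ,*

$$E_{D_J}|\phi|\le O(\Lambda^5)\,(E_U[\phi^6])^{1/6}.$$

**Proof:** Let $r_1\le\dots\le r_n$ be the eigenvalues of $R$. They satisfy $|r_i|\le1-\eta$ and $\sum_ir_i^2\le1$, and so $r_2\ge-1/\sqrt2$. The eigenvalues of $A$ are $r_i/(1+r_i)\le1/2$. Only the first can be large in absolute value, and we split it off.

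If $r_1<-1/2$, let $\mathbf z$ be a unit eigenvector for $r_1$, and put $\kappa=-r_1/(1+r_1)\le\Lambda$. Each row of $R$ has Euclidean norm at most $n^{-1/2}$, so $R\mathbf z=r_1\mathbf z$ gives $|z_i|\le2n^{-1/2}$. If $r_1\ge-1/2$, put $\kappa=0$ and $\mathbf z=n^{-1/2}\mathbf 1$.

In both cases $A+\kappa\mathbf z\mathbf z^t$ has largest eigenvalue at most $1/2$ and Frobenius norm at most $(1-1/\sqrt2)^{-1}<4$. By (6), its diagonal entries are at most $5\Lambda/n$ in absolute value. Setting them to zero gives a matrix $B$ to which Lemma 9 applies. Moreover, $D_J$ is proportional to

$$Y(\sigma)=\exp\left(\tfrac12\sigma^tB\sigma-\tfrac\kappa2(\mathbf z^t\sigma)^2\right),$$

and Lemma 9 gives $E_U[Y^{6/5}]\le C_0$.

It remains to bound $E_U[Y]$ from below. By the Berry–Esseen bound,

$$\Pr\nolimits_U(|\mathbf z^t\sigma|\le\Lambda^{-1/2})\ge0.68\Lambda^{-1/2}-O(n^{-1/2})\ge\tfrac12\Lambda^{-1/2}.$$

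Let $y=8\ln(4C_0\Lambda^{1/2})$. Lemma 9 with $\theta=-1/8$ and Markov's inequality give

$$\Pr\nolimits_U(\tfrac12\sigma^tB\sigma<-y)\le C_0e^{-y/8}=\tfrac14\Lambda^{-1/2}.$$

Thus $Y\ge e^{-y-1/2}$ with probability at least $\frac14\Lambda^{-1/2}$, and so $E_U[Y]=\Omega(\Lambda^{-5})$. The lemma follows by applying Hölder's inequality to $E_{D_J}|\phi|=E_U[Y|\phi|]/E_U[Y]$. □

**Lemma 11.** *For $J=J(R)$ and $i\ne j$, we have $|E_{D_J}[\sigma_i\sigma_j]-R_{ij}|=O(\Lambda^8n^{-3/2})$.*

**Proof:** All expectations are under $D_J$. By (6), the coefficient vector of $h_i$ has norm at most $\Lambda n^{-1/2}$. Lemma 10 and Khintchine's inequality give

$$E[h_i^2]=O(\Lambda^7/n),\qquad E|h_i|^3=O(\Lambda^8n^{-3/2}).$$

Let $\Gamma=E[\sigma\sigma^t]$, so that $(J\Gamma)_{ij}=E[h_i\sigma_j]$. By Lemma 1, $\Gamma_{ij}=E[\sigma_j\tanh h_i]$ for $i\ne j$, and $(J\Gamma)_{ii}=E[h_i\tanh h_i]$. Since $|\tanh h-h|\le|h|^3$ and $|\tanh h|\le|h|$, we obtain

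$$(I-J)\Gamma=I+Z_0+Z_1.$$

Here $Z_0$ is diagonal with entries $O(\Lambda^7/n)$, and $Z_1$ has entries $O(\Lambda^8n^{-3/2})$.

Let $V=I+R$, and let $A_0$ be the diagonal part of $A$. Then $I-J=V^{-1}+A_0$. Multiplying by $V$ and rearranging,

$$\Gamma-V=V(Z_0-A_0)+VZ_1-VA_0(\Gamma-I).$$

Let $s=\max_{i\ne j}|\Gamma_{ij}-R_{ij}|$. The off-diagonal entries of the first term on the right are $O(\Lambda^7/n^2)$. The absolute values in each row of $V$ sum to at most 2. Therefore

$$s\le O(\Lambda^8n^{-3/2})+\frac{2\Lambda}n\left(s+\frac1n\right),$$

which proves the lemma. □

### 5.2. The value of α

A fixed point argument removes the error in Lemma 11.

**Theorem 12.** *Let $n$ be sufficiently large and let $n^{-1/40}\le\eta<1$. Every set of $(1-\eta)/n$-weak constraints is consistent. Its MEM distribution is $D_J$ for some $J$ with $|J_{ij}|\le1/(\eta n)$, and so it is $(2/\eta)$-bounded. It also satisfies, for every event $\mathcal E$,*

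$$\Pr\nolimits_{D_J}(\mathcal E)\le n\Pr\nolimits_U(\mathcal E)^{1/6}.\tag{7}$$

*If $\eta\le1/2$ and all the correlations equal $-(1-\eta)/n$, the MEM distribution is not α-bounded for any $\alpha<1/(3\eta)$.*

**Proof:** Let $R$ be the given constraints, and put $t=n^{-1/4}$ and $\eta'=\eta-t\ge\eta/2$. Let $\mathcal B$ be the compact convex set of symmetric matrices $R'$ with zero diagonal and $|R'_{ij}-R_{ij}|\le t/n$. Section 5.1 applies to every $R'\in\mathcal B$, with $\eta'$ in place of η. Define the continuous map

$$\Phi(R')=R+R'-\big(E_{D_{J(R')}}[\sigma\sigma^t]-I\big).$$

By Lemma 11, the entries of $\Phi(R')-R$ are $O(n^{1/5-3/2})$, and so are at most $t/n$ in absolute value. Thus Φ maps $\mathcal B$ into itself, and by Brouwer's theorem it has a fixed point $R'$.

For $J=J(R')$, the distribution $D_J$ satisfies the constraints $R$ exactly. By Lemma 1 it is their MEM distribution. By (6),

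$$|J_{ij}|\le\frac{1/\eta'-1}n\le\frac1{\eta n},$$

since $t\le\eta\eta'$. Inequality (7) is Lemma 10 applied to an indicator function, using $O(\eta'^{-5})\le n$.

For the last assertion, note that the off-diagonal entries of $-R'$ are at least $(1-\eta-t)/n$. In the complete graph there are at least $(n-2)^{k-1}$ walks of length $k$ between two distinct vertices. So for $i\ne j$,

$$-J_{ij}=\sum_{k\ge1}\big((-R')^k\big)_{ij}\ge\frac1n\sum_{k\ge1}(1-\eta-2t)^k=\frac{1-\eta-2t}{n(\eta+2t)}.$$

Hence $W(J)\ge1/(3\eta)$, and Lemma 1 completes the proof. □

For fixed η, Theorem 12 supplies the hypothesis of Theorem 19 of Mansour and Schain (2001). That theorem states that read-once DNF is efficiently learnable with statistical queries over a given α-bounded MEM distribution, for constant α. Their exponent grows with α, so a further argument is needed when η tends to zero.

### 5.3. The algorithm

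Let $D=D_J$ be a $(1-n^{-1/40})/n$-weak MEM distribution, let $g$ be a read-once DNF with values in $\{0,1\}$, and let $2^{-\sqrt n}\le\epsilon<1$. We follow the plan of Mansour and Schain: find the influential literals, group them into terms, and discard harmful terms. We use queries of constant range, and we replace the worst-case bound α by the typical size of the fields $h_i$.

Put

$$l=\lceil6\log(4n^2/\epsilon)\rceil,\qquad\gamma=\frac\epsilon{120}(2e^4)^{-(l+1)}.$$

Then $l=O(\sqrt n)$, and $1/\gamma$ is bounded by a fixed polynomial in $n/\epsilon$. Call a term *short* if it has at most $l$ literals. By (7), any other term is true with probability at most $\epsilon/(4n)$.

Let $\ell$ be the literal that is true when $\sigma_i=s$, and let $\ell'$ be a literal of another variable. Define

$$\mathrm{Inf}(\ell)=E_D[g\cdot s(\sigma_i-\tanh h_i)],\qquad\mathrm{Inf}(\ell,\ell')=E_D[(1-\ell')\,g\cdot s(\sigma_i-\tanh h_i)].$$

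Each can be estimated by one statistical query with range $[-2,2]$.

**Lemma 13.** *Suppose that $\Pr_D(g=0)\ge\epsilon/2$.*
1. *If $\ell$ does not occur in $g$, then $\mathrm{Inf}(\ell)\le0$.*
2. *If $\ell$ and $\ell'$ occur in the same term, then $\mathrm{Inf}(\ell,\ell')=0$.*
3. *If $\ell$ occurs in a short term, then $\mathrm{Inf}(\ell)\ge\gamma$, and $\mathrm{Inf}(\ell,\ell')\ge\gamma$ for every literal $\ell'$ of every other term.*

**Proof:** Averaging over $\sigma_i$ with the other spins fixed, by Lemma 1, gives

$$\mathrm{Inf}(\ell,\ell')=E_D\left[(1-\ell')\,(g_{\ell\leftarrow1}-g_{\ell\leftarrow0})\,\frac{1-\tanh^2h_i}2\right].\tag{8}$$

The same identity holds for $\mathrm{Inf}(\ell)$ without the factor $1-\ell'$. The first two parts follow.

For the third part, let $T$ be the short term containing $\ell$. The integrand in (8) is now nonnegative everywhere. Theorem 12 gives $|J_{ij}|\le n^{-39/40}$. By Hoeffding's inequality and (7),

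$$\Pr\nolimits_D\big(\max_j|h_j|>1\big)\le n\big(2n\,e^{-n^{19/20}/2}\big)^{1/6}\le\epsilon/4.$$

Hence the event $\mathcal E$ that $g=0$ and $\max_j|h_j|\le1$ has probability at least $\epsilon/4$.

Map each $\sigma\in\mathcal E$ to the point $\sigma'$ obtained by making $T$ true and $\ell'$ false. This takes at most $l+1$ flips. During these flips every field stays at most $1+2(l+1)n^{-39/40}\le2$ in absolute value. By Lemma 1, $D(\sigma')\ge e^{-4(l+1)}D(\sigma)$. Each $\sigma'$ has at most $2^{l+1}$ preimages, so the image of $\mathcal E$ has probability at least $(\epsilon/4)(2e^4)^{-(l+1)}$.

Since $g$ is read-once, $T$ is the only true term at $\sigma'$. The integrand in (8) is therefore at least $(1-\tanh^22)/2\ge1/30$ on the image. This gives $\mathrm{Inf}(\ell,\ell')\ge\gamma$. Omitting $\ell'$ from the argument gives $\mathrm{Inf}(\ell)\ge\gamma$. □

The algorithm appears in figure 1.

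> **LearnWeakMEM**$(\epsilon,J)$
> 1. Estimate $\Pr_D(g=0)$ with accuracy $\epsilon/8$. If the estimate is at most $3\epsilon/4$, return the constant 1.
> 2. Estimate every $\mathrm{Inf}(\ell)$ with accuracy $\gamma/3$. Let $\mathcal S$ be the set of literals whose estimate exceeds $\gamma/2$.
> 3. For distinct $\ell,\ell'\in\mathcal S$, estimate $\mathrm{Inf}(\ell,\ell')$ with accuracy $\gamma/3$. Let $T_\ell$ be the conjunction of $\ell$ and all $\ell'$ whose estimate is below $\gamma/2$.
> 4. Estimate each $\Pr_D(T_\ell=1,\ g=0)$ with accuracy $\epsilon/(4n)$. Return the disjunction of the $T_\ell$ whose estimate is at most $\epsilon/(4n)$.

*Figure 1.* Learning read-once DNF below the threshold.

**Theorem 14.** *Let $n$ be sufficiently large and let $2^{-\sqrt n}\le\epsilon<1$. Given the parameters of any $(1-n^{-1/40})/n$-weak MEM distribution, **LearnWeakMEM** learns read-once DNF over it with error less than ε. It makes $O(n^2)$ statistical queries, and its time and inverse accuracy are bounded by a fixed polynomial in $n/\epsilon$.*

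**Proof:** If the algorithm stops in step 1, its error is at most $7\epsilon/8$. Otherwise $\Pr_D(g=0)\ge\epsilon/2$, and Lemma 13 applies.

The set $\mathcal S$ then contains only literals of $g$, and it contains all the literals of short terms. If $\ell$ belongs to a short term $T$, parts 2 and 3 of the lemma give $T_\ell=T$. This term survives step 4, since it implies $g$.

The hypothesis can therefore be 0 while $g=1$ only when a term that is not short is true. This has probability at most $\epsilon/4$. In the other direction, each of the at most $n$ surviving terms is true while $g=0$ with probability at most $\epsilon/(2n)$. The total error is at most $3\epsilon/4$. The resource bounds follow from the value of γ. □

In the PAC model the restriction on ε can be dropped. Klivans and Servedio (2004) learn polynomial-size DNF over any distribution in time $2^{\tilde O(n^{1/3})}\,\mathrm{poly}(1/\epsilon)$, which is polynomial in $1/\epsilon$ when $\epsilon<2^{-\sqrt n}$.
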